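# Expectile Neural Networks at the Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of expectile neural networks assumes that the number of hidden units satisfies $r_n\log r_n=o(n)$. We determine what happens when this condition just fails. Let the input dimension be $d\ge2$ and let $r_n\sim\rho n/\log n$. Among sigmoid networks with polynomially bounded weights and a large fixed bound on the $L^2$ norm, the minimal training risk approaches an explicit distortion–rate function at rate $(d-1)\rho/2$. This function is given by Shannon's formula with the codebook law required to be infinitely divisible. The result holds for every expectile level and every error law of finite variance. For least squares with normal errors, the training error is the fraction $e^{-(d-1)\rho}$ of the error variance.

**Keywords:** neural networks, method of sieves, expectiles, rate–distortion theory, infinite divisibility

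## I. Introduction

Lin, Shen and Lu [1] fit the regression model $Y_i=f_0(X_i)+\epsilon_i$ by minimizing an asymmetric squared loss over networks
$$f(x)=\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}).$$
Their uniform law of large numbers is stated for $r_n\log r_n=o(n)$, and its proof treats the networks as bounded. Shen et al. [2] prove consistency of least squares under a stronger condition. We ask how much of the noise a network learns at the boundary $r_n\asymp n/\log n$.

Earlier work gives orders of magnitude. About $n/d$ units can interpolate data in general position [3]. Counting limits a threshold network to $O(r\log r)$ bits [4], and this order is attained on specially designed inputs [5]. At fixed width, redundant sigmoid units gain order $\log n$ in log-likelihood [6, 7]. Exact distortion–rate limits are known for sparse regression codes with independent Gaussian dictionaries [8], and have been studied by the replica method for high-dimensional tree networks [9]. We know of no exact limit for networks in fixed dimension.

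Our answer has two features that parameter counting does not show. First, units carry information only in pairs, which form thin slabs. Each unit is therefore worth $\frac{d-1}2\log n$ nats, although it has $d+2$ parameters. Second, slabs that carry information cannot coordinate their overlaps, which forces infinite divisibility. This resembles Davidson's question of when a line process is a Cox process [10], although we use no result from that theory.

Section II states the limit. Sections III and IV describe the structure of an arbitrary random network, and Section V proves the limit. Sections VI and VII treat consistency and normal errors.

## II. Expectile neural networks

The observations are i.i.d. The input $X$ has a bounded density on $\Omega=[0,1]^d$, where $d\ge2$, and $f_0$ is continuous. Fix $\tau\in(0,1)$ and put
$$L(t)=|\tau-1\{t<0\}|\,t^2,\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^nL(Y_i-f(X_i)).$$
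The error $\epsilon$ is independent of $X$, nondegenerate, and of finite variance. We centre it at its $\tau$-expectile, so that $f_0$ minimizes the population risk, with value $D_0=EL(\epsilon)$.

Let $\sigma$ be the logistic function. The sieve $\mathcal F_n$ consists of the networks with $r_n$ units, $\sum_j|\alpha_j|\le V_n$ and $\max_j\sum_i|\gamma_{i,j}|\le M_n$. For some constant $A$ we assume
$$\frac{r_n\log n}{n}\to\rho\in(0,\infty),\qquad n\le V_n\le n^A,\qquad n^2\le M_n\le n^A. \tag{1}$$
Write $\|\cdot\|$ for the Lebesgue $L^2(\Omega)$ norm and set
$$\mathcal R_n^*(B)=\min\{\mathcal R_n(f):f\in\mathcal F_n,\ \|f\|\le B\}.$$
If the density of $X$ is also bounded below, bounding $\|f\|$ amounts to bounding the population risk.

Let $\mathcal I$ be the set of infinitely divisible laws on $\mathbb R$. For $\beta>0$ put $\Psi_Q(y)=\int e^{-\beta L(y-u)}Q(du)$, and define
$$\Lambda(\beta)=\inf_{Q\in\mathcal I}E[-\log\Psi_Q(\epsilon)],\qquad D_\tau(R)=\sup_{\beta>0}\frac{\Lambda(\beta)-R}{\beta}. \tag{2}$$
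Taking the infimum over all laws instead gives $\Lambda^{\rm Sh}$ and Shannon's distortion–rate function $D^{\rm Sh}_\tau$ [11].

**Theorem 1.** *Assume (1) and let $R=(d-1)\rho/2$. Then*
$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\ E\,\big|\mathcal R_n^*(B)-D_\tau(R)\big|=0.$$

The resulting upper bound also applies to the minimum over all of $\mathcal F_n$. We prove the matching lower bound for every fixed $B$, and do not claim it without a norm bound.

We will use two elementary facts. The function $\sqrt L$ is subadditive and at most $|t|$. Also,
$$Q[-C,C]\ge1/C\quad\Longrightarrow\quad\Psi_Q(y)\ge e^{-C'(1+y^2)}, \tag{3}$$
so $E\log\Psi_Q(\epsilon)$ is vaguely continuous on such sets of measures. Below, $H$ denotes entropy and $I(\cdot\,;\cdot)$ mutual information, both in nats.

## III. Entropy

In this section and the next, $f$ is a random network with at most $r$ units and $\|f\|\le B-1$. Its parameters are multiples of $r^{-A'}$ of size at most $r^{A'}$, for a fixed $A'$. We identify $f$ with its parameter list. Its law is arbitrary, and all estimates are uniform in that law.

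We choose, in this order, a small $\delta$, a small $\eta$, a large integer $m$, a small $\kappa$, and a large odd integer $q$. Then $r\to\infty$. Put
$$G=r^{\delta\eta},\qquad K=r^\kappa,\qquad w_0=1/(rK^2).$$
Constants $C$ may depend on all these choices. The symbol $K^*$ denotes a power of $K$ whose exponent depends only on $d$ and $m$; it absorbs constants and logarithms. A quantity is *negligible* if it is $O(r^{-a})$, where $a$ can be made arbitrarily large by the choice of $q$.

### 1. Decomposition into cells

Identify the hyperplane $\{u\cdot x=b\}$, $|u|=1$, with $\theta=(uu^T,bu)\in\mathbb R^{d^2+d}$. These points form a $d$-dimensional manifold. Let $\psi$ be the $q$-th derivative of a smooth even function supported in $(-1,1)$, chosen so that $\int_0^1\psi\ne0$. Fix an orientation of each hyperplane, and for $\lambda=(w,\theta)$ put
$$\psi_\lambda(x)=w^{-1/2}\psi\Big(\frac{u\cdot x-b}{w}\Big),\qquad \mathcal Wg(\lambda)=\int_\Omega g\psi_\lambda.$$
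Plancherel's theorem in polar coordinates shows that $\mathcal W:L^2(\Omega)\to L^2(\mu)$ is an isometry when $d\mu$ is a suitable multiple of $w^{-d-1}dw\,du\,db$. This is the ridgelet transform [12]. Thus $\mathcal W^*$ is a contraction and $\mathcal W^*\mathcal W$ is the identity. For $w\le1$, only a bounded set of $\theta$ matters.

Let $T_\lambda=\{x\in[-1,2]^d:|u\cdot x-b|\le w\}$. Suppose $|\theta-\theta'|$ exceeds a large multiple of $w+w'$. Then either the hyperplanes make an angle of at least $|\theta-\theta'|/C$, or $|u'\cdot x-b'|\ge|\theta-\theta'|/C$ on $T_\lambda$. Consequently, in all cases,
$$|T_\lambda\cap T_{\lambda'}|\le\frac{Cww'}{|\theta-\theta'|+w+w'}. \tag{4}$$
For a unit vector $v$ and a smooth $g$ supported in $[-1,2]^d$, integration by parts gives
$$\Big|\int g\psi_\lambda\Big|\le Cw^{1/2}\Big(\frac{w}{|v\cdot u|}\Big)^q\sup_{T_\lambda}|\partial_v^qg|. \tag{5}$$

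Write a nonconstant unit as $\sigma_j(x)=\sigma((u_j\cdot x-b_j)/s_j)$, so that $|\log s_j|\le C\log r$. Call it *active* if its hyperplane $\theta_j$ meets $\Omega$. Let $\chi$ be a fixed smooth function supported in the interior of $\Omega$. The $k$-th derivative of $\sigma(t/s)$ is $O((s+|t|)^{-k})$. Apply (5) with $v=u$, or with $v\perp u_j$ when the angle is large. For active units and $w\le1$, this yields
$$|\mathcal W(\chi\sigma_j)(\lambda)|\le Cw^{1/2}\Big(\frac{w}{w+|\theta-\theta_j|+\min(s_j,1)}\Big)^q. \tag{6}$$
For the other units and for constants, the bound is $Cw^q$.

Take $0\le\chi\le1$ with $|\Omega\cap\{\chi\ne1\}|\le\delta$. On $\{w\le r^{-\eta}\}$ define
$$a(\lambda)=\sum_{j\text{ active}}\alpha_j\mathcal W(\chi\sigma_j)(\lambda)\,1\{|\theta-\theta_j|\le K\max(w,w_0)\}.$$
By (6), on this set $a$ differs negligibly from $\mathcal W(\chi f)$ in $L^2(\mu)$. Let $f_{\rm co}=\mathcal W^*(1_{w>r^{-\eta}}\mathcal W(\chi f))$ be the coarse part. The fine part $\mathcal W^*(a1_{w<w_0})$ is supported on a set of measure at most $CrKw_0=o(1)$.

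We divide the remaining scales $[w_0,r^{-\eta}]$ as follows.

- Cut them into *bands* at the points of a geometric progression of ratio $r^\eta$. Let $w_\ell$ be the top scale of band $\ell$.
- For band $\ell$, cut $\mathbb R^{d^2+d}$ into cubes of side $G^2w_\ell$.
- Delete the scales within a factor $G$ of a cut, and the $\theta$ within $Gw_\ell$ of a cube boundary.

What remains of a band times one of its cubes is a *cell*. Under uniform random shifts of the partitions, each $\lambda$ is deleted with probability at most $3\delta$. Fix shifts for which the expected integral of $a^2$ over the deleted set is at most $3\delta B^2$.

For a cell $c$ put $\phi_c=\int_ca\psi_\lambda\,d\mu$ and $e_c=\int_ca^2d\mu$. Then $\|\sum\phi_c\|^2\le\sum e_c$ for every set of cells, and
$$E\int_\Omega\min\Big(1,\Big|f-f_{\rm co}-\sum_c\phi_c\Big|\Big)\le\delta+B\sqrt{3\delta}+o(1). \tag{7}$$

Say that $c$ *contains* an active unit if $\theta_j$ lies in its cube, and let $N_c$ count these units. Since $K<G$, their parameters determine $\phi_c$. There are boundedly many bands and polynomially many cells, so
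$$\sum_ce_c\le B^2,\qquad\sum_cN_c\le Cr,\qquad\sum_cH(\phi_c)\le Cr\log r. \tag{8}$$
For the last bound, encode $N_c$ by a geometric law whose ratio is a large negative power of $r$, and each unit by $C\log r$ nats.

A cell is *light* if $N_c\le K$ and $e_c\le K/r$. All but $Cr/K$ cells are light. In a light cell the support of $a$ has $\mu$-measure at most $CK^{d+1}\log r$. Hence
$$\int_c|a|\,d\mu\le K^*r^{-1/2},\qquad\|\phi_c\|_\infty\le K^*. \tag{9}$$

### 2. Counting networks

We first show that little entropy remains once the cells are known.

**Lemma 1.** *Fix a set $\mathcal B$ of at most $Cr$ cells. As $f$ varies, the functions $f_{\mathcal B}=f_{\rm co}+\sum_{c\in\mathcal B}\phi_c$ have a $\delta$-net in $L^2(\Omega)$ of log-cardinality at most $6d\eta\,r\log r$.*

*Proof.* By Cauchy–Schwarz, $f_{\rm co}$ and its gradient are $O(r^{\eta(d/2+1)})$. For small $\eta$, such functions have a net of log-cardinality $o(r)$.

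Classify units by the set of cells of $\mathcal B$ that contain them. A cube meets boundedly many cubes of each coarser band, so there are at most $Cr$ classes. For a class whose finest band is $\ell$, cut the range of $(u_j,b_j)$ into pieces of diameter $r^{-2\eta}w_\ell$. Cut the range of $\log s_j$ into intervals of length $r^{-\eta}$. This gives at most $Cr^{1+(4d+1)\eta}\log r$ types.

In the integral $\mathcal W(\chi\sigma_j)(\lambda)$, make a rigid change of variables that takes $\theta_j$ to a fixed hyperplane. This shows that derivatives of order $k$ in $\theta_j$, and of any fixed order in $\log s_j$, are $O(w^{-k-1/2})$. Here $w\ge r^{-\eta}w_\ell$, so Taylor expansion to degree $q$ within a type has negligible error. On the cells not containing the unit, its transform is negligible by (6).

Thus the transforms of all units of one type, restricted to $\mathcal B$, lie negligibly close to a linear space of bounded dimension. There are at most $(Cr^{(4d+1)\eta}\log r)^r$ choices for the set of types present. For each choice, the restriction of $a$ lies negligibly close to a ball of radius $B+1$ in dimension $Cr$. That ball has a net of log-cardinality $O(r)$. Applying $\mathcal W^*$ finishes the proof. ∎

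The next lemma produces the factor $1/2$. Its main estimate is an analogue of the weighted large sieve inequality [13].

**Lemma 2.** *There is a set $\mathcal B(f)$ of at most $Cr$ cells such that $\sum_{c\notin\mathcal B(f)}e_c=o(1)$, and $\mathcal B(f)$ takes at most $\exp\{(\frac{d-1}2+2d\eta)r\log r\}$ values.*

*Proof.* Adding two units of zero weight, we may assume that at least two units are active. Let $\Delta_j$ be the distance from $\theta_j$ to the hyperplane of the nearest other active unit, rounded up to a number $2^i/r$ with $i\ge0$. Put a cell of band $\ell$ in $\mathcal B(f)$ if it contains a unit with $w_\ell\ge r^{-\eta}\Delta_j$.

*The count.* Draw an arrow from each active unit to a nearest neighbour, and delete one arrow from each cycle. This gives a forest with at most $r/2+1$ roots, in which a parent's $\Delta$ is at most its child's. Label unit $j$ by $\Delta_j$ and by the point nearest to $\theta_j$ in a fixed maximal $\Delta_j$-separated set.

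There are $O(r^d)$ labels, so the unordered roots have at most $(Cr^{d-1})^{r/2+1}$ labellings. There are $C^r$ forest shapes. Given its parent's label, a child has $O(\log r)$ possible labels. Given its own label, a unit has $O(r^{d\eta})$ choices for the cells it contributes. Multiplying these numbers proves the count.

*The omitted cells.* Fix a compact neighbourhood $\Omega_1$ of $\operatorname{supp}\chi$ in the interior of $\Omega$. Fix also a smooth $0\le\chi_1\le1$, supported in that interior and equal to one near $\Omega_1$. Call $j$ *sharp* if its hyperplane meets $\Omega_1$ and $s_j\le\Delta_j/K^2$. For sharp $j$ and a large constant $C_0$, consider the region
$$\Delta_j/K\le w\le2\Delta_j/K,\qquad|\theta-\theta_j|\le w/C_0.$$
At $\theta=\theta_j$, since $s_j/w\to0$,
$$|\mathcal W(\chi_1\sigma_j)|=w^{1/2}\Big(\Big|\int_0^1\psi\Big|\int_{\{u_j\cdot x=b_j\}}\chi_1+o(1)\Big).$$
The gradient in $\theta$ is $O(w^{-1/2})$, so the transform has absolute value at least $w^{1/2}/C$ throughout the region.

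For the sharp units with $\Delta_j>1/r$, these regions are disjoint and have $\mu$-measure at least $1/C$. By (6), the other units contribute negligibly on each of them. The isometry applied to $\chi_1f$ therefore gives
$$\sum_{j\text{ sharp},\ \Delta_j>1/r}\alpha_j^2\Delta_j\le CK.$$

A unit in an omitted cell has $\Delta_j>r^\eta w_\ell$. This exceeds both $1/r$ and twice the diameter of the cube, so the unit is alone in the cell. If it is not sharp, $e_c$ is negligible by (5) and (6). If it is sharp, (6) gives $e_c\le CK^d\alpha_j^2w_\ell$. The total is $O(K^{d+1}r^{-\eta})+o(1)=o(1)$. ∎

## IV. Infinite divisibility

For laws on $\mathbb R$, let $\operatorname{dist}(P,Q)$ be the supremum of $|Pv-Qv|$ over functions with $|v|,|v'|\le1$ and $v'$ 1-Lipschitz. It metrizes weak convergence and is subadditive under convolution. We write $\mathcal L$ for the law of a random variable.

We first show that the other cells cannot concentrate on the slab of a given cell.

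**Lemma 3.** *Let $\lambda$ belong to a cell $c$. Let $c'$ range over the light cells other than $c$ in the same or coarser bands. For all real $t_{c'}$,*
$$\int_{T_\lambda\cap\Omega}\Big(\sum t_{c'}\phi_{c'}\Big)^2\le K^*G^{-1/2}r^{-1}\sum t_{c'}^2.$$

*Proof.* Split the integrals defining the $\phi_{c'}$ into $O(\log r)$ classes $\vartheta/2<|\theta'-\theta|+w'\le\vartheta$. It suffices to treat one class. The gaps between cells ensure that $\vartheta\ge Gw$.

Let $\zeta\ge1_{T_\lambda\cap\Omega}$ be a fixed spatial cutoff times a fixed smooth bump in the variable $(u\cdot x-b)G^{1/2}/\vartheta$. By (4), $\int\zeta\psi_{\lambda'}^2\le CG^{-1/2}$. Together with (9), this bounds the diagonal terms.

Now let $\lambda',\lambda''$ lie in different cells, with $w'\le w''$. We apply (5) to $\psi_{\lambda'}$ and $g=\zeta\psi_{\lambda''}$.

- If the bands differ, then $w''\ge Gw'$. Take $v=u'$. Each derivative of $g$ costs at most $CG^{1/2}/w''$.
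- If the bands agree and the slabs meet, their angle is at least $Gw''/C$. Take $v\perp u''$ with $|v\cdot u'|\ge Gw''/C$. Then $|v\cdot u|\le C\vartheta$, so each derivative costs at most $CG^{1/2}$.

In both cases (5) gains a factor $G^{-q/2}$. The off-diagonal terms are therefore negligible. ∎

**Lemma 4.** *Let $S_0$ be a function of $f$, and let $\mathcal B$ be an $S_0$-measurable set containing every cell that is not light. There is a function $S$ of $f$, determining $S_0$, such that $H(S)\le H(S_0)+r$ and*
$$E\int_\Omega\operatorname{dist}\Big(\mathcal L\Big(\sum_{c\notin\mathcal B}\phi_c(x)\,\Big|\,S\Big),\ \mathop{\ast}_{c\notin\mathcal B}\mathcal L(\phi_c(x)\mid S)\Big)dx\le C_B\delta,$$
*where $C_B$ depends only on $B$.*

*Proof.* In this proof, set $\phi_c=0$ for $c\in\mathcal B$.

*Step 1: removing large values.* Let $U=|\sum\phi_c|+\sum\phi_c^2$, so that $\int U\le B+B^2$. Sample each nonzero cell with probability $1/K$. Define $\hat U$ by restricting both sums to the sample and multiplying them by $K$.

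All these functions have polynomial Lipschitz constants. Bernstein's inequality on a polynomial grid, with (9), therefore shows that with probability tending to one
$$|\hat U-U|\le U/2+K_1\quad\text{on }\Omega,$$
for some $K_1=K^*\ge K$. For each $f$, fix such a sample containing at most $Cr/K$ units. Append its cells and units to $S_0$, and call the result $S_1$. This costs entropy $o(r)$. The set $\Gamma=\{\hat U\le2K_1\}$ is $S_1$-measurable. We have $U\le6K_1$ on $\Gamma$ and $U\ge2K_1/3$ off it, so $|\Omega\setminus\Gamma|=o(1)$.

*Step 2: conditioning.* We use the pinning method of [14]. Let $A_s$ contain each cell independently with probability $s$, and put $t=G^{-1/(4m)}$. The function
$$s\mapsto\sum_cE_{A_s}H(\phi_c\mid S_1,\phi_{A_s\setminus c})$$
is nonincreasing and at most $Cr\log r$. So for some $s\le1/K$ it drops by at most $CKtr\log r$ between $s$ and $s+t$. Also $E_{A_s}H(\phi_{A_s}\mid S_1)=o(r)$.

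By Markov's inequality we can fix $A_s$ so that $S=(S_1,\phi_{A_s})$ satisfies the entropy bound and, for an independent sample $A=A_t$,
$$\sum_cE_A\,I(\phi_c;\phi_{A\setminus c}\mid S)\le K^2tr. \tag{10}$$

*Step 3: two square sums.* Let $f^0=f,f^1,\dots,f^m$ be conditionally i.i.d. given $S$. Let $\bar\phi_c^i$ be $\phi_c^i$ clipped to $[-1/\delta,1/\delta]$. A *monomial* is a family $y_c=\prod_i(\bar\phi_c^i)^{k_i}$ of total degree between $1$ and $m$.

A monomial equals some $\phi_c^i$, or zero, up to an error $O(\sum_i(\phi_c^i)^2)$. It also satisfies $|y_c|\le C\sum_i|\phi_c^i|$. Hence $|\sum y_c|+\sum y_c^2\le K^*$ on $\Gamma$. We claim that, for monomials $y,z$ and every $|g|\le1_\Gamma$,
$$\sum_c\Big(\int gy_c\Big)^2\le\frac{K^*}{r},\qquad\sum_{c\ne c'}\Big(\int gy_cz_{c'}\Big)^2\le\frac{K^*}{r\sqrt G}. \tag{11}$$
The first bound follows from $(\int g\phi_c)^2\le e_c\int_c(\mathcal Wg)^2d\mu$ and $\int\phi_c^2\le e_c\le K/r$.

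For the second, by symmetry we may restrict $c'$ to bands no finer than that of $c$. Let $F$ be supported on $T_\lambda\cap\Gamma$, with $\lambda\in c$. Then
$$\sum_{c'}\Big(\int Fz_{c'}\Big)^2\le K^*G^{-1/2}r^{-1}\|F\|^2.$$
For the linear part of $z$, this is the dual form of Lemma 3. For the remainder, use
$$\Big(\int|F|\phi_{c'}^2\Big)^2\le\int F^2\phi_{c'}^2\int_{T_\lambda\cap\Omega}\phi_{c'}^2,$$
bound the last factor by Lemma 3, and sum using $U\le K^*$.

By (9), $gy_c$ is an integral of such functions $F$, each of norm $O(1)$, against a measure of mass $K^*r^{-1/2}$. Minkowski's inequality and summation over the at most $Cr$ nonzero $y_c$ prove (11).

*Step 4: the moments factorize.* Let $g$ be $S$-measurable with $|g|\le1_\Gamma$, and let $k_1+\dots+k_p\le m$ with all $k_i\ge1$. We show that
$$E\int g\sum_{c_1,\dots,c_p\text{ distinct}}\Big(\prod_i(\bar\phi^0_{c_i})^{k_i}-\prod_i(\bar\phi^i_{c_i})^{k_i}\Big)=o(1). \tag{12}$$
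Change one factor at a time. We must then compare two values of $E\sum_ch_c$, where
$$h_c=\int g\,y_c\sum z^{(2)}_{c_2}\cdots z^{(p)}_{c_p}$$
and the inner sum runs over distinct cells other than $c$. In the first version $y$ is a power of $\bar\phi^0$. In the second it is the same power of a copy that occurs in no other factor.

Define $\hat h_c$ by restricting the inner sum to $A$ and multiplying by $t^{1-p}$. Then $E_A\hat h_c=h_c$.

By inclusion–exclusion, a sum over distinct cells of $A\setminus\{c,c'\}$ is a fixed polynomial in the quantities $\sum_{c''\in A}z_{c''}$, $1_A(c)z_c$ and $1_A(c')z_{c'}$, where $z$ ranges over monomials. By Bernstein's inequality, the sums over $A$ are at most $K^*$ in absolute value on $\Gamma$, except with superpolynomially small probability. This exception can be ignored, since all quantities are polynomially bounded.

Switching the membership of $c'$ in $A$ thus changes $\hat h_c$ by at most $t^{-m}$ times a sum of boundedly many terms $|\int g'y'_cz'_{c'}|$. Here $|g'|\le K^*1_\Gamma$, and neither $g'$ nor the monomials $y',z'$ depend on $c,c'$. The Efron–Stein inequality and (11) give
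$$\sum_c\operatorname{Var}_A\hat h_c\le K^*t^{-2m}G^{-1/2}/r=K^*/r.$$
The same expansion and the first part of (11) give $\sum h_c^2\le K^*/r$. Hence $\sum E\hat h_c^2\le K^*/r$ in both versions.

Given $A$, the two versions of $\hat h_c$ are one function evaluated under two laws, whose relative entropy is $I(\phi_c;\phi_{A\setminus c}\mid S)$. Cauchy–Schwarz and the Hellinger bound give
$$|Ph-P'h|^2\le2(Ph^2+P'h^2)\operatorname{KL}(P\|P').$$
Summing over $c$ and using (10), the total difference is at most $K^*\sqrt t$. This tends to zero when $\kappa$ is small, which proves (12).

*Step 5: from moments to laws.* Let $P_{S,x}$ and $P'_{S,x}$ be the two laws in the statement, formed from the clipped variables. Clipping changes each by at most $\delta^2E[U(x)\mid S]$ in total variation. Expand their $k$-th moments, $k\le m$, and take $g$ in (12) to be $1_\Gamma$ times the sign of the difference. It follows that this difference tends to zero in measure in $(S,x)$.

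Outside a set of measure $(B+B^2)\delta$ we have $E[U(x)\mid S]\le1/\delta$. There $P'_{S,x}$ is the law of a sum of independent variables bounded by $1/\delta$, and its absolute mean and its variance are at most $1/\delta$. So $\int e^{|u|}dP'_{S,x}$ is bounded in terms of $\delta$ alone.

The laws obeying this exponential bound form a compact set, and each is determined by its moments. The method of moments and a subsequence argument therefore give an $m=m(\delta)$ with the following property: any law whose first $m$ moments are within $1/m$ of those of such a law is within distance $\delta$ of it. This choice of $m$ completes the proof. ∎

**Theorem 2.** *For every $\delta'>0$ and all large $r$, there are functions $S$ and $f^\flat$ of $f$ such that*
$$H(S)\le\delta'r\log r,\qquad H(f^\flat)\le\Big(\frac{d-1}2+\delta'\Big)r\log r,$$
$$E\int_\Omega\min(1,|f-f^\flat|)\le\delta',\qquad E\int_\Omega\operatorname{dist}\big(\mathcal L(f(x)\mid S),\mathcal I\big)dx\le\delta'.$$

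*Proof.* Let $f^\flat$ be the point nearest to $f_{\mathcal B(f)}$ in the net of Lemma 1. Its two properties follow from (7) and Lemmas 1 and 2.

We construct $S$ in rounds. Let $\mathcal B_0$ be the set of cells that are not light, and start with $S^{(0)}=\mathcal B_0$, which has entropy $o(r)$. In round $i$, append the net point nearest to $f_{\mathcal B_i}$, and then apply Lemma 4 with $\mathcal B_i$ to obtain $S^{(i+1)}$. Set
$$\mathcal B_{i+1}=\mathcal B_i\cup\{c:P(N_c>0\mid S^{(i+1)})>\delta\}.$$
A round adds at most $Cr/\delta$ cells and at most $7d\eta\,r\log r$ entropy. By (8), some round $i\le B^2/\delta$ has $E\sum_{c\in\mathcal B_{i+1}\setminus\mathcal B_i}e_c\le\delta$. Take $S=S^{(i+1)}$. Cauchy–Schwarz gives
$$E\int_\Omega\sum_{c\notin\mathcal B_i}\big(E[\,|\phi_c(x)|\mid S]\big)^2dx\le\delta+\delta B^2.$$

In the convolution algebra, the compound Poisson law $e^{P-1}$ satisfies
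$$e^{P-1}-P=(P-1)^{*2}*\int_0^1(1-s)e^{s(P-1)}ds.$$
Hence $\operatorname{dist}(P,e^{P-1})\le(\int|u|\,dP)^2$. Replace each factor of the convolution in Lemma 4 by its compound Poisson law. The result is infinitely divisible, and the average error is at most $\delta+\delta B^2$.

Finally, $f_{\mathcal B_i}$ is within $\delta$ of an $S$-measurable function, and $\mathcal I$ is invariant under shifts. Apply (7), choosing first $\delta$ and then $\eta$ small. ∎

## V. Law of large numbers for the minimal risk

We now prove Theorem 1. Since $\mathcal R_n^*(B)\ge0$, a lower bound in probability and an upper bound in expectation suffice. The symbols $\delta$ and $\xi$ denote new small constants in each part.

### 1. The lower bound

Fix $B$, $\beta$ and $\xi>0$. The loss $\ell=-\log(e^{-\beta L}+\xi)$ is bounded, Lipschitz, and at most $\beta L$. Let $f$ minimize the empirical $\ell$-risk among networks with $r_n$ units and norm at most $B+1$ on a fine polynomial parameter grid. By (1), its value $\ell_n^*$ is at most $\beta\mathcal R_n^*(B)+o(1)$.

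Apply Theorem 2 to $f$. In this part, $o'(1)$ denotes a term that vanishes as $n\to\infty$ and then $\delta'\to0$. Let $Z=(X,Y)$ be a uniformly chosen observation. Independence of the observations gives $I(V;Z)\le H(V)/n$ for every function $V$ of $f$. Therefore
$$I(f;Z)\le C,\qquad I(S;Z)=o'(1),\qquad I(f^\flat;Z\mid S)\le R+o'(1),$$
where $C$ does not depend on $\delta'$.

The event $|f-f^\flat|(X)>\sqrt{\delta'}$ has probability $O(\sqrt{\delta'})$ when $f$ and $Z$ are independent. By the first bound and data processing, its actual probability is $O(1/\log(1/\delta'))$. Thus $E\ell_n^*=E\ell(Y-f^\flat(X))+o'(1)$.

With $Q_{S,x}=\mathcal L(f^\flat(x)\mid S)$, the Gibbs variational inequality gives
$$E\ell(Y-f^\flat(X))+I(f^\flat;Z\mid S)\ge-E\log\int e^{-\ell(Y-u)}Q_{S,X}(du).$$
The logarithm is bounded, and it is Lipschitz in $Q_{S,X}$ for the metric dist. By Pinsker's inequality we may treat $S$ and $Z$ as independent, at cost $o'(1)$. By Theorem 2 we may then replace $Q_{S,X}$ by an infinitely divisible law, again at cost $o'(1)$. Shifting by $f_0(X)$, we obtain
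$$\liminf_nE\ell_n^*+R\ge\inf_{Q\in\mathcal I}E[-\log(\Psi_Q(\epsilon)+\xi)].$$

Only laws with value at most $\beta D_0$ matter in this infimum. For all small $\xi$, they satisfy the hypothesis of (3) with a common constant. By dominated convergence, the infimum therefore tends to $\Lambda(\beta)$ as $\xi\to0$.

The bounded differences inequality gives $\ell_n^*-E\ell_n^*\to0$ in probability. Optimizing over $\beta$ yields $P(\mathcal R_n^*(B)<D_\tau(R)-\delta)\to0$ for every $\delta>0$.

### 2. The upper bound

We plant a random network in the data one slab at a time, and show that this hardly changes the expected minimal risk. The argument is a form of soft covering [15].

*Channels.* Let $U_t=a_0+\int_0^ta(s)\,dN_s$ for $0\le t\le t_*$, where $N$ is a unit Poisson process independent of $\epsilon$ and $a$ is a step function. The laws $Q$ of such variables $U_{t_*}$ are weakly dense in $\mathcal I$.

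A *channel* is such a process together with a function $h$, bounded above and away from zero, that satisfies $\int h(y,u)Q(du)=1$ for all $y$. Its cost and distortion are
$$I=E[(h\log h)(\epsilon,U_{t_*})],\qquad J=E[h(\epsilon,U_{t_*})L(\epsilon-U_{t_*})].$$
Take $h=(1-\xi)e^{-\beta L(y-u)}/\Psi_Q(y)+\xi$ for $|y|\le1/\xi$, and $h=1$ otherwise. Letting $\xi\to0$ and using convexity and (3) shows that $\inf(I+\beta J)\le\Lambda(\beta)$.

It follows that, for each $\delta'>0$, finitely many channels have probability weights $\pi_i$ with
$$\sum\pi_iI_i<R,\qquad\sum\pi_iJ_i<D_\tau(R)+\delta'. \tag{13}$$
Otherwise, separation would give a nonzero pair $\alpha,\beta\ge0$ with $\alpha I+\beta J\ge\alpha R+\beta(D_\tau(R)+\delta')$ for all channels. The choice $h=1$ forces $\beta>0$. If $\alpha>0$, this contradicts (2) at $\beta/\alpha$. If $\alpha=0$, it contradicts (2) as the parameter there tends to infinity.

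*Slabs.* Cut $\Omega$ along the first coordinate into layers of probabilities $\pi_i$, one for each channel. We treat the layers in turn, and describe the construction in one layer $\Omega'$ of probability $\pi$.

For an integer $1/p$, draw a slab as follows. Choose a unit vector $u$ uniformly within distance $\delta$ of the first coordinate vector. Cut the range of $u\cdot x$ on $\Omega'$ into $1/p$ intervals of equal conditional probability, and choose one uniformly. Each point of $\Omega'$ is covered with probability $p$, and every other point with probability at most $p$. The slab has width at least $p/C$. Inside $\Omega$ it stays within $2\delta\sqrt d$ of $\Omega'$.

Put $\varphi(g)=(1+g)\log(1+g)-g$ and
$$h_t(y,u)=Eh(y,u+U_{t_*}-U_t),\qquad g_t(y,u)=\frac{h_t(y,u+a(t))}{h_t(y,u)}-1.$$
The function $\iota(t)=E[(h_t\varphi(g_t))(\epsilon,U_t)]$ is bounded and piecewise continuous. Itô's formula for the martingale $h_t(\epsilon,U_t)$ gives $\int_0^{t_*}\iota=I$.

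Define $t_0=0$ and $t_j=t_{j-1}+p_j$, where
$$\frac1{p_j}=\Big\lceil\frac{\pi n(\iota(t_{j-1})+\delta)}{(d-1-\delta)\log n}\Big\rceil.$$
Stop at the last $t_k\le t_*$. Then $p_j\asymp\log n/n$ and
$$k\sim\frac{\pi n(I+\delta t_*)}{(d-1-\delta)\log n}. \tag{14}$$
Draw independent slabs $s_j$ with parameters $p_j$, and set
$$v_j=a_01_{\Omega'}+\sum_{l\le j}a(t_{l-1})1_{s_l},\qquad h^{(j)}(y,u)=Eh(y,u+v_k(x)-v_j(x)).$$
The last expression is the same for all $x\in\Omega'$. Coupling Bernoulli and Poisson variables shows that $h^{(j)}$ is uniformly within $O(\log n/n)$ of $h_{t_j}$. The laws of $v_j(x)$ and $U_{t_j}$ are equally close in total variation.

Given the slabs, let $\Pi_j$ be a Poisson process on $\Omega\times\mathbb R$ whose intensity over $\Omega'$ is
$$n\,h^{(j)}(y,v_j(x))\,P_X(dx)P_\epsilon(dy).$$
Earlier layers keep their final intensities, and later layers have intensity $nP_X\otimes P_\epsilon$.

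Fix a network with $r_0$ units that is uniformly within $\delta'$ of $f_0$ [16]. Let $\mathcal G$ consist of the networks $v$ with at most $r_n-r_0$ units, weight bounds $n/2$ and $n^2$, $\|v\|\le B/2$, and $\sup_\Omega|v|\le\log^3n$. For a finite configuration $\omega$ put
$$F(\omega)=\min_{v\in\mathcal G}\sum_{(x,y)\in\omega}L(y-v(x))\,1\{|y|\le\log^3n\}.$$
Adding one point changes $F$ by at most $4\log^6n$.

**Lemma 5.** *Uniformly in $j$, $EF(\Pi_j)-EF(\Pi_{j-1})\to0$.*

*Proof.* Call a quantity *small* if it is $O(n^{-a})$ for some $a>0$ independent of $j$. In this proof all slabs are intersected with $\Omega'$.

*Overlaps.* Put $\xi=\delta/(8d)$, and call a slab *narrow* if its width is at most $n^{-1+\xi}$. The widths in each direction have bounded sum, so the probability of not being narrow is small.

For independent slabs $s,s'$ let $\Theta=nP_X(s\cap s')\le C\log n$. Narrow slabs at angle $\vartheta$ have $\Theta\le Cn^{-1+2\xi}/\vartheta$. For $\vartheta\ge n^{-1+\xi}$, the probability that $s'$ meets a given narrow slab at angle at most $\vartheta$ is $O(\vartheta^{d-1}\cdot\vartheta)$. The first factor accounts for the direction and the second for the interval. As $d\ge2$, it follows that
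$$P(\Theta>z,\text{ both narrow})\le C(n^{-1+2\xi}/z)^d,\qquad E[\Theta^2;\text{ both narrow}]\le n^{-2+5\xi}. \tag{15}$$
Given either slab, the mean of $\Theta$ is $O(\log^2n/n)$. Hence $nE\Theta^2$ is small even without the restriction to narrow slabs.

*Typical slabs.* Condition on all earlier slabs, and write $s=s_j$, $p=p_j$. Let $\nu$ be the intensity formed with $h^{(j)}(y,v_{j-1}(x))$ over $\Omega'$. The intensities of $\Pi_j$ and $\Pi_{j-1}$ are then exactly $(1+1_sg)\nu$ and $(1+pg)\nu$, where $g=0$ outside the layer and
$$1+g(x,y)=\frac{h^{(j)}(y,v_{j-1}(x)+a(t_{j-1}))}{h^{(j)}(y,v_{j-1}(x))}$$
inside it. Let $Z_s$ and $\bar Z$ be their likelihood ratios with respect to the Poisson law of intensity $\nu$. Under the law of $\Pi_j$, the mean of $\log Z_s$ is $\int_s\varphi(g)\,d\nu$.

Call $s$ *good* if it is narrow and this mean is at most $(d-1-\delta)\log n$. Over the earlier slabs, the mean has expectation $\pi np(\iota(t_{j-1})+o(1))$. Bounded functions of $v_{j-1}(x)$ and $v_{j-1}(x')$ have covariance at most $C\sum_{l<j}\{P(x,x'\in s_l)+p_l^2\}$. So the variance, averaged over $s$, is at most
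$$C\sum_{l<j}\big\{E\Theta(s,s_l)^2+n^2p^2p_l^2\big\},$$
which is small. Let $b$ be the conditional probability that $s$ is not good. By Chebyshev's inequality, $Eb$ is small.

*Truncation.* Let $\tilde Z_s=Z_s1\{Z_s\le n^{d-1-\delta/2}\}$ for good $s$, and $\tilde Z_s=0$ otherwise. Under the law of $\Pi_j$, the centred variable $\log Z_s$ is a compensated Poisson sum with bounded jumps and intensity $O(\log n)$. By Bernstein's inequality, it exceeds $(\delta/3)\log n$ with small probability.

The difference $Z_s-\tilde Z_s$ depends only on the points over $s$. Conditioning on these points moves the mean of $F$ by at most $4\log^6n$ times the sum of their number and $\nu(s)$. By Cauchy–Schwarz, $E_\nu[(F-E_\nu F)(Z_s-\tilde Z_s)]$ is therefore small on average over the slabs. It remains to bound $\operatorname{Cov}_\nu(F,E_s\tilde Z_s-\bar Z)$.

*The covariance.* Let $D_z$ be the difference operator that adds the point $z$. For square-integrable Poisson functionals, [17] gives
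$$\operatorname{Cov}(V,V')=\sum_{i\ge1}\frac1{i!}\int(ED^iV)(ED^iV')\,d\nu^i,\qquad\operatorname{Var}V\le E\int(D_zV)^2d\nu.$$
In particular $\operatorname{Var}_\nu F\le Cn\log^{12}n$. We apply the series to $V=V'=E_s\tilde Z_s-\bar Z$.

For good $s$, the Bernstein bound gives $ED_z\tilde Z_s=1_s(z)(g(z)+O(n^{-a}))$. Also $ED_z\bar Z=pg(z)$, and $E_s1_s=p$ on the layer. The term $i=1$ is thus at most $Cnp^2(n^{-2a}+b)$.

The terms $i\ge2$ for $\bar Z$ sum to $O(n^2p^4)$. The kernel $ED^i\tilde Z_s$ is bounded by $C^i$, and vanishes unless all $i$ points lie over $s$. So the terms $i\ge2$ of $\operatorname{Cov}(\tilde Z_s,\tilde Z_{s'})$ sum to $O(\Theta^2)$ when $\Theta\le1$. In all cases they sum to at most $n^{d-1-\delta/2}$, since this bounds $E\tilde Z_s^2$. By (15), their average over $s,s'$ is
$$O\big(n^{-2+5\xi}+n^{-d+2d\xi}\,n^{d-1-\delta/2}\big)=O(n^{-1-\delta/4}).$$
Hence $n\operatorname{Var}_\nu V$ is small on average, and Cauchy–Schwarz proves the lemma. ∎

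*Completion of the proof of Theorem 1.* There are $O(n/\log n)$ steps in all, and $h^{(0)}=1+O(\log n/n)$ in each layer. Replacing the sample size by a Poisson variable changes $EF$ by $O(\sqrt n\log^6n)$. By Lemma 5, the value of $EF$ on the actual sample $(X_i,\epsilon_i)$ is therefore within $o(n)$ of its value on the final planted process.

Let $v$ be the sum of the functions $v_k$ over the layers. Replace each step by a sigmoid of slope $n^2/(2\sqrt d)$. This changes $v$ by $O(1/\log n)$ in $L^2$. We check the conditions defining $\mathcal G$.

- Each slab uses two units. By (13) and (14), at most $r_n-r_0$ units are used when $\delta$ is small.
- The output weights have total size $O(n/\log n)$.
- A ball of radius $2/n$ meets $s_j$ with probability $O(p_j)$. Chernoff's bound on a grid gives the supremum bound with probability tending to one.
- Each layer satisfies $\sup_xEv_k(x)^2\le C_1$, with $C_1$ depending only on the channels. So the norm bound fails with probability $O(B^{-2})$, uniformly in $\delta$.

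Evaluate $F$ at this network when it lies in $\mathcal G$, and at zero otherwise. Slabs enter other layers only on a fixed set of probability $O(\delta)$. The planted expectation of $F/n$ is thus at most
$$\sum\pi_iJ_i+O(\sqrt\delta)+O(B^{-2})+o(1).$$
On the actual sample, the terms omitted from $F$ have total expectation at most $4nE[\epsilon^2;|\epsilon|>\log^3n]=o(n)$. Adding the fixed approximation of $f_0$ to the minimizer gives a member of $\mathcal F_n$ of norm at most $B$, once $B$ is large. Let $n\to\infty$, $B\to\infty$, $\delta\to0$ and $\delta'\to0$, in that order. By (13), $\lim_B\limsup_nE\mathcal R_n^*(B)\le D_\tau(R)$. ∎

## VI. Consistency

We next show that the width condition of [1] cannot be relaxed to $r_n\log r_n=O(n)$, and we find the initial rate of overfitting. Define
$$\beta_*=\sup\big\{\beta\ge0:\ Ee^{\beta(L(\epsilon)-L(\epsilon-u))}\le1\text{ for all }u\big\}.$$
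This is the constant in the central condition of [18]. It is finite because $\epsilon$ is nondegenerate.

**Theorem 3.** *We have $D_\tau(R)<D_0$ for all $R>0$, and $(D_0-D_\tau(R))/R\to1/\beta_*\in(0,\infty]$ as $R\to0$. Under (1), with $R=(d-1)\rho/2$, every minimizer $\hat f_n$ of $\mathcal R_n$ over $\mathcal F_n$ satisfies*
$$\|\hat f_n-f_0\|_n\ge\sqrt{D_0}-\sqrt{D_\tau(R)}-o_P(1),$$
*where $\|\cdot\|_n$ is the empirical $L^2$ norm.*

*Proof.* Put $\Delta(\beta)=D_0-\Lambda(\beta)/\beta\ge0$. It is nondecreasing, since $\Psi_Q^{1/\beta}$ is a power mean. Jensen's inequality gives $\Delta(\beta)=0$ for $\beta<\beta_*$.

For $\beta>\beta_*$, choose a $u$ violating the defining inequality. Let $Q$ be the law of $u$ times a Poisson variable of mean $t$. For small $t$,
$$\Lambda(\beta)\le\beta D_0+t-E\log\big(1+te^{\beta(L(\epsilon)-L(\epsilon-u))}\big)<\beta D_0,$$
so $\Delta(\beta)>0$. The first two claims now follow from
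$$D_0-D_\tau(R)=\inf_{\beta>0}\{\Delta(\beta)+R/\beta\}.$$
The last follows from Theorem 1 and the inequality $\mathcal R_n(f_0)^{1/2}\le\mathcal R_n(\hat f_n)^{1/2}+\|\hat f_n-f_0\|_n$. ∎

## VII. Normal errors

Since $e^{Q-1}\ge Q/e$ as measures, we always have $\Lambda^{\rm Sh}\le\Lambda\le\Lambda^{\rm Sh}+1$. Infinite divisibility therefore costs at most one nat per observation. For normal errors, the cost vanishes identically only when the loss is symmetric.

**Theorem 4.** *Let $\epsilon\sim N(0,\varsigma^2)$. Then $D_{1/2}(R)=D^{\rm Sh}_{1/2}(R)=\frac12\varsigma^2e^{-2R}$, so the limit in Theorem 1 is $\frac12\varsigma^2e^{-(d-1)\rho}$. If $\tau\ne1/2$, then $D_\tau(R)>D_\tau^{\rm Sh}(R)$ for every $R>\beta_*D_0$.*

*Proof.* By convexity, a law $Q$ attains $\Lambda^{\rm Sh}(\beta)$ if and only if
$$k_Q(u):=E\big[e^{-\beta L(\epsilon-u)}/\Psi_Q(\epsilon)\big]\le1\quad\text{for all }u.$$
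Since $\int k_Q\,dQ=1$, equality then holds $Q$-almost everywhere.

For $\tau=1/2$, the infinitely divisible law $N(0,(\varsigma^2-1/\beta)_+)$ satisfies this condition. It gives $\Lambda(\beta)=\frac12(1+\log\beta\varsigma^2)$ when $\beta\varsigma^2\ge1$, and $\Lambda(\beta)=\beta\varsigma^2/2$ otherwise. The first claim follows from (2).

Now let $R>\beta_*D_0$ and suppose that $D_\tau(R)=D_\tau^{\rm Sh}(R)$. The function $\Lambda^{\rm Sh}$ is concave. It is of order $\log\beta$ at infinity, by Jensen's inequality and by taking $Q$ normal. So the supremum defining $D^{\rm Sh}_\tau(R)$ is positive and is attained at some $\beta$. There $\Lambda(\beta)=\Lambda^{\rm Sh}(\beta)>R$.

By (3), a vague limit $Q$ of a minimizing sequence in $\mathcal I$ attains this value. It has mass one, since normalizing it would otherwise lower the value. Thus $Q\in\mathcal I$. It is not a point mass, since that would give $\beta\le\beta_*$ and $\Lambda(\beta)=\beta D_0<R$.

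Using $k_Q=1$ almost everywhere and (3), we find for small $\xi>0$ that
$$Q(|u|>x)\le P(|\epsilon|>\xi x)+\exp\big\{C(1+\xi^2x^2)-\beta\min(\tau,1-\tau)(1-\xi)^2x^2\big\}.$$
An infinitely divisible law with sub-Gaussian tails is normal [19, Theorem 26.1]. Hence $k_Q=1$ Lebesgue-almost everywhere.

Let $p$ be the density of $\epsilon$. The convolution of $p/\Psi_Q$ with the reflection of $e^{-\beta L}$ is then constant. In particular, $p/\Psi_Q$ has uniformly bounded integrals over unit intervals. The Fourier transform of $e^{-\beta L}$ never vanishes, because its real part is a sum of two Gaussian functions. Wiener's Tauberian theorem, applied to mollifications of $p/\Psi_Q$, shows that $p/\Psi_Q$ is constant.

So $p$ is proportional to $Q*e^{-\beta L}$. Both $p$ and $Q$ are normal, and taking Fourier transforms shows that $e^{-\beta L}$ is a Gaussian function. This forces $\tau=1/2$. ∎

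## References

1. J. Lin, X. Shen, Q. Lu. Asymptotic theory of expectile neural networks. arXiv:2011.01218.
2. X. Shen, C. Jiang, L. Sakhanenko, Q. Lu. Asymptotic properties of neural network sieve estimators. arXiv:1906.00875.
3. E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988. See also S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer, arXiv:2006.02855.
4. E. Baum, D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.
5. A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.
6. K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.*, 2003.
7. K. Hagiwara, K. Fukumizu. Relation between weight size and degree of over-fitting in neural network regression. *Neural Networks*, 2008.
8. R. Venkataramanan, S. Tatikonda, A. Barron. Sparse regression codes. arXiv:1911.00771.
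9. K. Mimura, M. Okada. Statistical mechanics of lossy compression using multilayer perceptrons. arXiv:cond-mat/0508598.
10. O. Kallenberg. A counterexample to R. Davidson's conjecture on line processes. *Math. Proc. Cambridge Philos. Soc.*, 1977.
11. I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
12. E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 1999.
13. H. Montgomery, R. Vaughan. The large sieve. *Mathematika*, 1973.
14. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008. See also P. Raghavendra, N. Tan, *SODA*, 2012.
15. A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
16. K. Hornik, M. Stinchcombe, H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 1989.
17. G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
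18. T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.*, 2015.
19. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
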